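# A Direct Convergence Proof for Cost-Aware RVI Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-aware relative value iteration (CARVI) Q-learning is a two-timescale algorithm for maximizing average reward per unit of average cost. Suttle et al. (2021) proved that its tabular version converges almost surely to the optimum. Their proof builds on the convergence theory of RVI Q-learning and on a modification of the two-timescale ODE method. This paper gives a short proof of the same theorem that uses neither. The mean fast update is a contraction in a suitable norm, and a change of variables removes the noise. One scalar inequality then gives boundedness and convergence on both timescales. The proof covers all the original stepsizes and requires only that the model be unichain.

## 1. Introduction

Reinforcement learning problems with a ratio objective can be reduced to a family of ordinary problems. One puts a price $\rho$ on cost and looks for the price at which the best average profit is zero. CARVI Q-learning (Suttle et al., 2021) carries out this search online. A fast recursion learns the action values at the current price, and a slow recursion adjusts the price. The main result of that paper, its Theorem 2, states that both converge almost surely (a.s.) to their optimal values.

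The original argument has several layers. It imports the analysis of RVI Q-learning by Abounadi et al. (2001), shows that the prices stay bounded, and shows that the fast iterate tracks an equilibrium $\lambda(\rho)$. It then studies an ordinary differential equation (ODE) for the price. Finally, it modifies the two-timescale theory of Borkar (2008) to allow for a discontinuous $\lambda$.

**Contribution.** We replace these layers with three observations.

First, the mean fast update contracts in a norm that does not depend on $\rho$. It follows that $\lambda(\rho)$ exists, is unique, and is Lipschitz, so the discontinuity allowed for in the original proof cannot occur.

Second, the noise is a bounded random matrix applied to the current value vector. Summation by parts makes it negligible relative to the size of the iterates, before they are known to be bounded.

Third, the larger of the two errors, suitably weighted, eventually shrinks at every step until it reaches any prescribed tolerance. This proves stability and convergence together.

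Apart from basic facts about finite Markov chains, the proof uses two outside results. A contraction of a complete metric space has a unique fixed point, and an $L^2$-bounded martingale converges a.s.

**Related Work.** We know of no proof of this theorem other than the original. General two-timescale results offer another possible route. Lakshminarayanan & Bhatnagar (2017) and Mahadevan et al. (2026) obtain stability from rescaled ODEs, while Chandak et al. (2025) treat contractions in arbitrary norms through Moreau envelopes. To apply these results, one must first establish properties like those in Lemmas 2 and 3 below. From that point, Lemma 4 and a half-page argument take the place of the general theory.

The closest work to Lemma 2 concerns lazy Bellman operators. Federgruen et al. (1978) showed that adding self-loops makes unichain value iteration a multistep span contraction. The first half of our proof of Lemma 1 reproves this for state-action pairs, by a shrinking-set argument familiar from consensus theory (e.g., Moreau, 2005). Chen et al. (2026) construct a seminorm in which a lazy Bellman operator contracts in one step, under a reachability condition. Here a full norm is useful, because the price update reads the additive constant that such a seminorm ignores. Kar et al. (2026) give rates for single-timescale RVI Q-learning with polynomial stepsizes in the larger class of weakly communicating models.

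The other devices also have precedents. The price reduction is that of Dinkelbach (1967), and norms built from matrix products go back to Rota & Strang (1960). The change of variables is an instance of the perturbed-state method (Kushner & Yin, 2003), and Chandak (2025) uses a related noise averaging on two timescales. Weighted maxima are standard Lyapunov functions in small-gain theory (Jiang et al., 1996). What this paper adds is their combination into a complete, elementary proof.

## 2. Background and Model

**Notation.** Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, and put $\mathcal X=\mathcal S\times\mathcal A$ and $d=|\mathcal X|$. We write the transition kernel as the $\mathcal X\times\mathcal S$ matrix $P$ with entries $p(s'\mid s,a)$. The all-ones vector is $\mathbf 1$, and $\operatorname{sp}(x)=\max_i x(i)-\min_i x(i)$. For $Q\in\mathbb R^{\mathcal X}$, let $V_Q(s)=\max_aQ(s,a)$. A policy is *greedy* for $Q$ if it uses only actions that attain these maxima.

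**Cost-Aware MDP.** The model has a reward $r\in\mathbb R^{\mathcal X}$ and a cost $c\in\mathbb R^{\mathcal X}$ with entries in $[c_{\min},c_{\max}]$, where $c_{\min}>0$. Policies are stationary and may be randomized. Under Assumption 3 below, a policy $\pi$ has a unique stationary state-action distribution $\mu_\pi$. Its long-run average reward and cost are $J_r(\pi)=\mu_\pi^\top r$ and $J_c(\pi)=\mu_\pi^\top c$. The optimal ratio is

$$\rho^*=\sup_\pi\frac{J_r(\pi)}{J_c(\pi)}.$$

## 3. Algorithm

**Cost-Aware RVI Q-learning.** The theorem of Suttle et al. concerns synchronous updates. Fix a reference state $s_{\rm ref}$ and any initial pair $(Q_0,\rho_0)$, and write $V_n=V_{Q_n}$. In round $n$, a successor $s'_n(s,a)$ is drawn for every pair $(s,a)$. Its conditional law, given the history $\mathcal F_n$ before that draw, is $p(\cdot\mid s,a)$. The updates are

$$
\begin{aligned}
Q_{n+1}(s,a)&=Q_n(s,a)+\alpha_n\big[r(s,a)-\rho_nc(s,a)+V_n(s'_n(s,a))-V_n(s_{\rm ref})-Q_n(s,a)\big],\\
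\rho_{n+1}&=\rho_n+\beta_nV_n(s_{\rm ref}).
\end{aligned}
$$

Define the Lipschitz maps

$$g(Q)=V_Q(s_{\rm ref}),\qquad h(Q,\rho)=r-\rho c+PV_Q-g(Q)\mathbf 1-Q.$$

Let $\hat P_n$ be the $\mathcal X\times\mathcal S$ matrix whose row $(s,a)$ is the indicator of $s'_n(s,a)$. Then $\mathbb E[\hat P_n\mid\mathcal F_n]=P$, and the algorithm reads

$$Q_{n+1}=Q_n+\alpha_n\big[h(Q_n,\rho_n)+(\hat P_n-P)V_n\big],\tag{1}$$

$$\rho_{n+1}=\rho_n+\beta_n\,g(Q_n).\tag{2}$$

The equation $h(Q,\rho)=0$ is the optimality equation for the reward $r-\rho c$, normalized so that $g(Q)$ is the optimal average reward. Its solution is the equilibrium that Suttle et al. denote by $\lambda(\rho)=Q^\rho$. We prove below that this solution exists and is unique.

## 4. Convergence Analysis

This section states four lemmas and then the main result, Theorem 1. Complete proofs appear in the supplementary material after the references.

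**CARVI Q-learning Convergence.** The assumptions are those of the original theorem.

**Assumption 1.** *The representation is tabular: $Q_n\in\mathbb R^{\mathcal X}$.*

**Assumption 2.** *The stepsizes are positive, with $\sum_n\alpha_n=\sum_n\beta_n=\infty$, $\sum_n(\alpha_n^2+\beta_n^2)<\infty$, and $\beta_n/\alpha_n\to0$.*

**Assumption 3.** *Every policy induces an ergodic Markov chain on $\mathcal S$.*

From Assumption 3 we use only that each policy has a single recurrent class. Equivalently, any two nonempty sets of states that are closed under the same policy must intersect. Periodicity and transient states are therefore allowed.

We start with the linear maps that govern differences of fast updates. For a deterministic policy $\pi$ and $x\in\mathbb R^{\mathcal X}$, put $x^\pi(s)=x(s,\pi(s))$ and

$$B_\pi x=\tfrac12\big[x+Px^\pi-x^\pi(s_{\rm ref})\mathbf 1\big].$$

These maps are stable however one switches among them.

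**Lemma 1.** *There is a constant $C\ge2$ such that, for all deterministic policies $\pi_0,\pi_1,\dots$, every sequence with $x_{k+1}=B_{\pi_k}x_k$ satisfies*

$$\sum_{k\ge0}\|x_k\|_\infty\le C\|x_0\|_\infty.$$

The worst-case value of this sum is the norm we need.

**Lemma 2.** *There are a norm $\|\cdot\|\ge\|\cdot\|_\infty$ on $\mathbb R^{\mathcal X}$ and a constant $\gamma\in(0,1]$ such that, for all $Q,Q',\rho$ and all $\alpha\in[0,\frac12]$,*

$$\big\|Q-Q'+\alpha[h(Q,\rho)-h(Q',\rho)]\big\|\le(1-\gamma\alpha)\|Q-Q'\|.\tag{3}$$

From now on $\|\cdot\|$ denotes this norm. The next lemma shows that the slow update also contracts when the fast variable is at equilibrium.

**Lemma 3.** *For each $\rho$, the map $h(\cdot,\rho)$ has a unique zero $\lambda(\rho)$, and $\lambda$ is Lipschitz. Moreover,*

$$g(\lambda(\rho))=\max_\pi\,[J_r(\pi)-\rho J_c(\pi)],\tag{4}$$

*and every policy greedy for $\lambda(\rho)$ attains the maximum. For $\beta\in[0,1/c_{\max}]$,*

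$$|\rho+\beta g(\lambda(\rho))-\rho^*|\le(1-c_{\min}\beta)\,|\rho-\rho^*|.\tag{5}$$

In particular $g(\lambda(\rho^*))=0$, so the policies greedy for $\lambda(\rho^*)$ attain the optimal ratio.

It remains to handle the noise. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ along a fixed sample path. Put $z_n=1+\|Q_n\|+|\rho_n|$, which is not assumed to be bounded.

**Lemma 4.** *On almost every sample path, there is a sequence $Y_n\in\mathbb R^{\mathcal X}$ with*

$$Y_n=Q_n+o(z_n),\qquad Y_{n+1}=Y_n+\alpha_nh(Q_n,\rho_n)+o(\alpha_nz_n).\tag{6}$$

A deterministic argument now combines (3), (5) and (6) to give Theorem 2 of Suttle et al. (2021).

**Theorem 1.** *Under Assumptions 1–3, $(Q_n,\rho_n)\to(\lambda(\rho^*),\rho^*)$ a.s.*

**Remark.** Equation (9) of Suttle et al. includes an error term that amounts to using $g(Q_{n+1})$ in (2). This changes the slow step by $O(\alpha_n\beta_nz_n)$. The change is absorbed by the remainder in (9) below, so the proof covers both versions.

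**Asynchronous Updates.** Suttle et al. refer to Abounadi et al. (2001) for an asynchronous extension. In the present argument, only Lemma 4 has to be adapted. Let $D_n$ be a nonnegative, $\mathcal F_n$-measurable diagonal matrix of stepsizes, with zeros at the pairs that are not updated.

**Corollary 1.** *Replace $\alpha_n$ by $D_n$ in (1), and put $\alpha_n=\operatorname{tr}(D_n)/d$. Suppose that Assumptions 1 and 3 hold, that Assumption 2 holds a.s., and that a.s.*

$$\max\Big\{\Big\|\sum_{k=n}^{m-1}(D_k-\alpha_kI)\Big\|_\infty:\ m\ge n,\ \sum_{k=n}^{m-1}\alpha_k\le2\Big\}\to0.\tag{7}$$

*Then $(Q_n,\rho_n)\to(\lambda(\rho^*),\rho^*)$ a.s.*

Condition (7) says that all pairs receive asymptotically equal total stepsizes over windows of bounded length. This is the property that the stepsize and update-frequency conditions of asynchronous RVI Q-learning are designed to ensure; see Yu et al. (2023, Section 2.2). We make no claim for schedules that violate it.

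## 5. Conclusion

The convergence of CARVI Q-learning follows from two contraction inequalities and one summation by parts. No limiting ODE, separate stability theorem, or earlier convergence result for Q-learning is required. The constant in Lemma 1 is exponential in $d$, so useful finite-time bounds would need a finer estimate.

## Supplementary Material

### A.1. Proof of Lemma 1

Let $\delta$ be half the smallest positive entry of $P$. The map $L_\pi x=\frac12(x+Px^\pi)$ is a stochastic matrix on $\mathcal X$. Its diagonal is positive, and its nonzero entries are at least $\delta$.

If a nonempty set $U\subseteq\mathcal X$ is closed for $L_\pi$, then $\{s:(s,\pi(s))\in U\}$ is nonempty and closed under $\pi$. By Assumption 3, any two nonempty closed sets of $L_\pi$ therefore intersect.

Take $u_0\in[0,1]^{\mathcal X}$ and set $u_{k+1}=L_{\pi_k}u_k$, which stays in $[0,1]^{\mathcal X}$. Consider the disjoint sets

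$$U_k=\{i:u_k(i)<\delta^k/2\},\qquad U'_k=\{i:1-u_k(i)<\delta^k/2\}.$$

If $i\in U_{k+1}$ and $L_{\pi_k}(i,j)>0$, then $\delta u_k(j)\le u_{k+1}(i)<\delta^{k+1}/2$, so $j\in U_k$. Taking $j=i$ gives $U_{k+1}\subseteq U_k$, and equality forces $U_k$ to be closed for $L_{\pi_k}$. The same reasoning applies to $1-u_k$ and $U'_k$.

Thus, as long as both sets are nonempty, at least one of them loses an element at each step. After $d$ steps one is empty, so $\operatorname{sp}(u_d)\le1-\delta^d/2$. By shifting and scaling, any product of $d$ matrices $L_\pi$ multiplies the span by at most $1-\delta^d/2$. A single factor never increases it.

Since $B_\pi x-L_\pi x$ is a multiple of $\mathbf 1$ and $L_\pi\mathbf 1=\mathbf 1$, the vector $x_k$ differs from $L_{\pi_{k-1}}\cdots L_{\pi_0}x_0$ by a multiple of $\mathbf 1$. Hence

$$\sum_{k\ge0}\operatorname{sp}(x_k)\le2d\delta^{-d}\operatorname{sp}(x_0)\le4d\delta^{-d}\|x_0\|_\infty.$$

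Finally, $\|Px^\pi-x^\pi(s_{\rm ref})\mathbf 1\|_\infty\le\operatorname{sp}(x)$, so

$$2\|x_{k+1}\|_\infty\le\|x_k\|_\infty+\operatorname{sp}(x_k).$$

Summing over $k<m$ gives $\sum_{k\le m}\|x_k\|_\infty\le2\|x_0\|_\infty+\sum_{k<m}\operatorname{sp}(x_k)$. The lemma follows with $C=2+4d\delta^{-d}$. ∎

### A.2. Proof of Lemma 2

Define

$$\|x\|=\sup_{\pi_0,\pi_1,\dots}\ \sum_{k\ge0}\|B_{\pi_{k-1}}\cdots B_{\pi_0}x\|_\infty,$$

where the term $k=0$ is $\|x\|_\infty$. This is a supremum of seminorms, and Lemma 1 gives $\|x\|_\infty\le\|x\|\le C\|x\|_\infty$. It is therefore a norm. Restricting the supremum to $\pi_0=\pi$ gives $\|x\|\ge\|x\|_\infty+\|B_\pi x\|$, so

$$\|B_\pi x\|\le(1-1/C)\|x\|.\tag{8}$$

Now let $x=Q-Q'$. For each $s$,

$$\min_ax(s,a)\le V_Q(s)-V_{Q'}(s)\le\max_ax(s,a).$$

So $V_Q-V_{Q'}$ lies in a box whose vertices have the form $x^\pi$, and it is a convex combination $\sum_\pi t_\pi x^\pi$ over deterministic policies. Substituting this into the definition of $h$ gives

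$$x+\alpha[h(Q,\rho)-h(Q',\rho)]=(1-2\alpha)x+2\alpha\sum_\pi t_\pi B_\pi x.$$

The triangle inequality and (8) yield (3) with $\gamma=2/C$. ∎

### A.3. Proof of Lemma 3

By (3), the map $Q\mapsto Q+\frac12h(Q,\rho)$ is a contraction. Its unique fixed point is $\lambda(\rho)$.

For $Q=\lambda(\rho)$ and $Q'=\lambda(\rho')$, we have $h(Q,\rho)-h(Q',\rho)=(\rho-\rho')c$. Then (3) and the triangle inequality give

$$\gamma\|\lambda(\rho)-\lambda(\rho')\|\le\|c\|\,|\rho-\rho'|.$$

Keep $Q=\lambda(\rho)$ and let $\pi$ be any policy. By stationarity, $\mu_\pi^\top P$ is the state marginal of $\mu_\pi$. Multiplying $h(Q,\rho)=0$ by $\mu_\pi^\top$ therefore gives

$$g(Q)=J_r(\pi)-\rho J_c(\pi)+\sum_{s,a}\mu_\pi(s,a)\,[V_Q(s)-Q(s,a)].$$

The last sum is nonnegative, and it vanishes when $\pi$ is greedy for $Q$. This proves (4).

Write the expression maximized in (4) as $J_c(\pi)\,[J_r(\pi)/J_c(\pi)-\rho]$. Every ratio is at most $\rho^*$, so $g(\lambda(\rho))$ is at most the larger of $c_{\min}(\rho^*-\rho)$ and $c_{\max}(\rho^*-\rho)$. Taking policies whose ratios tend to $\rho^*$ shows that it is at least the smaller. Hence $g(\lambda(\rho))=b(\rho^*-\rho)$ for some $b\in[c_{\min},c_{\max}]$, and (5) follows. ∎

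### A.4. Proof of Lemma 4

The entries of $\hat P_k-P$ are martingale differences bounded by $1$. Since $\sum_k\alpha_k^2<\infty$, the partial sums of $\sum_k\alpha_k(\hat P_k-P)$ form an $L^2$-bounded martingale. So, almost surely, the tails

$$R_n=\sum_{k\ge n}\alpha_k(\hat P_k-P)$$

exist and tend to zero.

Fix such a path and set $Y_n=Q_n+R_nV_n$, so that $Y_n=Q_n+o(z_n)$. Substituting $\alpha_n(\hat P_n-P)=R_n-R_{n+1}$ into (1) gives the identity

$$Y_{n+1}=Y_n+\alpha_nh(Q_n,\rho_n)+R_{n+1}(V_{n+1}-V_n).$$

By (1), $\|V_{n+1}-V_n\|_\infty\le\|Q_{n+1}-Q_n\|_\infty=O(\alpha_nz_n)$. The last term is therefore $o(\alpha_nz_n)$. ∎

### A.5. Proof of Theorem 1

Fix a path on which (6) holds, and fix $\varepsilon>0$. Define

$$W_n=\max\Big\{\frac{2}{c_{\min}}\|Y_n-\lambda(\rho_n)\|,\ \ |\rho_n-\rho^*|,\ \ \varepsilon\Big\}.$$

Implied constants may depend on the path and on $\varepsilon$. Take $n$ large enough that $\alpha_n\le\frac12$ and $\beta_n\le1/c_{\max}$.

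Since $\lambda$ is Lipschitz and $W_n\ge\varepsilon$, we have $1+\|Y_n\|+|\rho_n|=O(W_n)$. The first part of (6) then gives $z_n\le O(W_n)+o(z_n)$, and hence $z_n=O(W_n)$. In particular $Q_n-Y_n=o(W_n)$. As $h$ and $g$ are Lipschitz, (6) and (2) become

$$
\begin{aligned}
Y_{n+1}&=Y_n+\alpha_nh(Y_n,\rho_n)+o(\alpha_nW_n),\\
\rho_{n+1}&=\rho_n+\beta_ng(Y_n)+o(\beta_nW_n).
\end{aligned}\tag{9}
$$

*Fast error.* The equilibrium moves by $\lambda(\rho_{n+1})-\lambda(\rho_n)=O(\beta_nW_n)=o(\alpha_nW_n)$. Applying (3) with $Q=Y_n$, $Q'=\lambda(\rho_n)$ and $\rho=\rho_n$ gives

$$\frac{2}{c_{\min}}\|Y_{n+1}-\lambda(\rho_{n+1})\|\le\big(1-\gamma\alpha_n+o(\alpha_n)\big)W_n.$$

*Slow error.* We have $|g(Y_n)-g(\lambda(\rho_n))|\le\|Y_n-\lambda(\rho_n)\|\le\frac12c_{\min}W_n$. So (5) gives

$$|\rho_{n+1}-\rho^*|\le\big(1-c_{\min}\beta_n+\tfrac12c_{\min}\beta_n+o(\beta_n)\big)W_n.$$

Since $\beta_n=o(\alpha_n)$, both factors are at most $1-\frac14c_{\min}\beta_n$ for all large $n$. For such $n$,

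$$W_{n+1}\le\max\big\{(1-\tfrac14c_{\min}\beta_n)W_n,\ \varepsilon\big\}.$$

Because $\sum_n\beta_n=\infty$, it follows that $W_n=\varepsilon$ for all large $n$.

Thus $z_n$ is bounded, and so $Q_n-Y_n\to0$. Since $\varepsilon$ was arbitrary, we also have $\rho_n\to\rho^*$ and $Y_n-\lambda(\rho_n)\to0$. By continuity of $\lambda$, $Q_n\to\lambda(\rho^*)$. ∎

### A.6. Proof of Corollary 1

The argument of A.5 is pathwise, so it suffices to establish (6). Note that $\|D_n\|_\infty\le d\alpha_n$.

Consider the series $\sum_kD_k(\hat P_k-P)$. For an integer $M$, multiply its $k$th term by the $\mathcal F_k$-measurable indicator of $\{\sum_{j\le k}\alpha_j^2\le M\}$. The partial sums then form an $L^2$-bounded martingale. Almost surely, all these indicators equal $1$ for some $M$. Hence $R_n=\sum_{k\ge n}D_k(\hat P_k-P)$ exists and tends to zero a.s.

Fix a path on which this and the hypotheses hold. Split the sufficiently large times into consecutive blocks $[l,m)$ with $1\le\sum_{k=l}^{m-1}\alpha_k\le2$. On each block, put

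$$\Delta=\frac{\sum_{k=l}^{m-1}(D_k-\alpha_kI)}{\sum_{k=l}^{m-1}\alpha_k},\qquad E_n=\sum_{k=n}^{m-1}(D_k-\alpha_kI-\alpha_k\Delta)\quad(l\le n\le m).$$

Since $E_l=E_m=0$, the definitions agree where blocks meet. By (7), $\Delta$ tends to zero along the blocks and $E_n\to0$. Also $E_n-E_{n+1}=D_n-\alpha_nI+o(\alpha_n)$.

Write $h_n=h(Q_n,\rho_n)$ and set $Y_n=Q_n+R_nV_n+E_nh_n$. Then $Y_n=Q_n+o(z_n)$, and

$$Y_{n+1}=Y_n+\alpha_nh_n+R_{n+1}(V_{n+1}-V_n)+E_{n+1}(h_{n+1}-h_n)+o(\alpha_nz_n).$$

Both $V_{n+1}-V_n$ and $h_{n+1}-h_n$ are $O(\alpha_nz_n)$, which gives (6). ∎
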